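# Rescaled Convex Estimators in Gaussian Noise: Fundamental Limits and Optimal Regularization for Arbitrary Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimally designed convex penalties, including SLOPE, generally fall short of the Bayes risk. We show that, for Gaussian noise and squared prediction error, multiplying the estimate by a constant closes this gap up to a small loss in noise level. For every $L>1$, every design and every estimator, there is a convex penalty with the following property. At noise level $\sigma$, and for every signal, $L$ times the penalized least squares solution is at least as accurate as the given estimator is at noise level $\sigma L/(L-1)$. The factor $L/(L-1)$ is exact: for every sequence of priors, it is the ratio between the information-theoretic recovery threshold and the threshold of $L$-Lipschitz estimators. The penalty depends on the design and need not be efficiently computable.

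We then study penalties that do not depend on the realized design, for Gaussian designs with known covariance and proportional dimensions. A bounded number of rescaled proximal steps attains the error that state evolution predicts for any family of denoisers, provided that the recursion decreases by a fixed margin. For denoisers built from bounded-size patches, a linear combination of boundedly many separately computed convex regressions does the same. This covers all bounded stationary ergodic signals. We prove that such a combination can fail for general denoisers.

## I. Introduction

### A. Motivation and Problem Setup

Consider the linear model
$$y=A\beta+w,\qquad A\in\mathbb R^{n\times p},\quad w\sim\mathcal N(0,\sigma_w^2I_n),\tag{1}$$
and the estimator
$$\hat\beta_\rho\in\arg\min_b\ \tfrac12\|y-Ab\|^2+\rho(b),\tag{2}$$
where $\rho$ is closed, proper and convex.

Hu and Lu [1] studied the case in which $\rho$ is a sorted $\ell_1$ norm and $A$ has i.i.d. Gaussian entries. They showed that (2) then acts as a scalar denoiser, and that the realizable denoisers are exactly the odd, non-decreasing, 1-Lipschitz functions. Optimizing over this class gives the fundamental limit of SLOPE, which in general exceeds the minimum mean square error (MMSE). Celentano and Montanari [2] proved a similar gap for a much wider class of convex penalties.

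The realizable set of [1] suggests where the gap comes from. A posterior mean in Gaussian noise is monotone too, but its slope can exceed one. One could divide it by its Lipschitz constant, realize the quotient by a penalty, and multiply back. In high dimensions this constant can be huge. For the prior supported on $\pm(1,\dots,1)$, it equals $p/\sigma_w^2$.

This leads to two questions.

1. What is lost when the multiplier is a constant $L$ that does not grow with the dimension?
2. How much of the gain survives when the penalty is chosen without seeing $A$?

We address both without assuming that the coordinates of $\beta$ are independent or exchangeable.

### B. Main Contributions

*1) A universal trade-off.* Let $r=1-1/L$. In Gaussian denoising, every estimator at noise level $\sigma/r$ is dominated by $L$ times a proximal operator at noise level $\sigma$. A converse holds for all $L$-Lipschitz estimators (Theorem 1). Together these give the exact recovery threshold of rescaled convex estimators for every sequence of priors. For priors with an all-or-nothing transition, they give the exact limiting risk (Corollary 1).

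*2) Regression with an arbitrary design.* The domination carries over to prediction risk in (1), with a penalty that depends on $A$. A companion bound covers Bayes estimation risk (Theorem 2). The benchmark is the true MMSE, also where message passing does not reach it.

*3) Penalties that do not see the design.* For Gaussian designs, the state evolution of an arbitrary family of denoisers is attained by a bounded number of rescaled proximal steps, under a margin condition (Theorem 3). For patch denoisers, it suffices to solve boundedly many instances of (2) separately and combine them linearly (Theorem 4). The patch assumption cannot simply be dropped (Theorem 5).

### C. Related Work

*1) Limits of convex regularization.* The closest works are [1] and [2]. Celentano [3] extended the separability result of [1] to symmetric penalties. Tan, Yang and Rush [4] proved lower bounds for rotationally invariant designs. These bounds concern one solution of (2), with a penalty that does not depend on the realized design, and are consistent with our results.

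*2) Bayes rules and convexity.* It is classical that Gaussian posterior means are gradients of convex functions. This fact is used in Brown's study of admissibility [5] and in Gribonval's representation of the posterior mean by a possibly nonconvex penalty [6]. Our construction is a Moreau–Yosida regularization [7] of the posterior mean. Firm thresholding [8] is a scalar precedent. I have not seen the resulting risk comparison, or its converse, in the literature.

*3) From denoising to regression.* Donoho, Johnstone and Montanari [9] and Metzler, Maleki and Baraniuk [10] used state evolution to predict the performance of approximate message passing (AMP) with general denoisers. Berthier, Montanari and Nguyen [11] proved the prediction for uniformly Lipschitz denoisers. Theorem 3 attains it without any regularity assumption, by first modifying the denoisers.

*4) Combining estimators.* Least squares combination of fitted models is known as stacking [12]. Overlap equations for pairs of convex estimators appear in [13], [14], and their contraction property is central in [14]. Our passage from AMP to a convex minimizer follows Bayati and Montanari [15]. Extrapolation in a regularization parameter [16] and gradual deformation to a nonconvex penalty [17] are related to the continuation argument behind Theorem 4.

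### D. Notations

A denoiser is a measurable, possibly randomized, map $D:\mathbb R^d\to\mathbb R^d$. Its risk is
$$R(D,\theta,\sigma)=\mathbb E\|D(\theta+\sigma Z)-\theta\|^2,\qquad Z\sim\mathcal N(0,I_d).$$
We write $\operatorname{Prox}_\rho(y)=\arg\min_x\frac12\|y-x\|^2+\rho(x)$.

Let $\mathcal F_L$ be the set of $L$-Lipschitz gradients of convex functions. By Moreau's theorem [7],
$$\mathcal F_L=\{L\operatorname{Prox}_\rho:\ \rho\text{ closed, proper and convex}\}.$$
If $\nabla u\in\mathcal F_1$, the corresponding penalty is $u^*-\frac12\|\cdot\|^2$, where $u^*$ is the convex conjugate.

Gaussian smoothing is denoted by $S_\mu G(x)=\mathbb E\,G(x+\sqrt\mu Z)$. Derivative tensors carry the Hilbert–Schmidt norm, and $\|A\|$ is the operator norm.

### E. Paper Outline

Section II treats denoising. Section III treats arbitrary designs, and Section IV treats penalties that do not see the design. The proofs are in Section V.

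## II. Proximal Operators and a Universal Trade-off

**Theorem 1.** Let $d\ge1$ and $\sigma>0$.

(a) Let $L>1$ and $r=1-1/L$. For every denoiser $D$ there is a closed proper convex $\rho$ such that
$$R(L\operatorname{Prox}_\rho,\theta,\sigma)\le R(D,\theta,\sigma/r)\qquad\text{for all }\theta\in\mathbb R^d.$$

(b) Let $L>0$ and $0<t<\min\{1,L\}$. For every $L$-Lipschitz $f$ there is a denoiser $D$ such that
$$R\Big(D,\theta,\frac{\sigma}{1-t/L}\Big)\le\frac{R(f,\theta,\sigma)}{(1-t)^2}\qquad\text{for all }\theta\in\mathbb R^d.$$

Both inequalities hold at every $\theta$, so they transfer to all Bayes and minimax problems. For $L>1$, the two noise levels meet as $t\uparrow1$.

**Corollary 1.** Let $\pi_k$ be priors, in arbitrary dimensions, with total variances $V_k\in(0,\infty)$. Let $\sigma_c$ be the supremum of the noise levels at which the MMSE is $o(V_k)$.

(a) For $L>1$, the corresponding supremum for $L$-Lipschitz estimators is $(1-1/L)\sigma_c$. It is the same for $\mathcal F_L$.

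(b) Suppose that $0<\sigma_c<\infty$ and that the MMSE is $(1-o(1))V_k$ at every $\sigma>\sigma_c$. Then, for all $L>0$ and $\sigma<\sigma_c$,
$$\frac1{V_k}\inf_{f\in\mathcal F_L}\int R(f,\theta,\sigma)\,\pi_k(d\theta)\ \longrightarrow\ \Big(1-L\Big(1-\frac\sigma{\sigma_c}\Big)\Big)_+^2 .$$
The infimum over all $L$-Lipschitz maps has the same limit.

Thus, in an all-or-nothing problem, the best unscaled convex estimator has normalized risk $(\sigma/\sigma_c)^2$. Any multiplier $L\ge\sigma_c/(\sigma_c-\sigma)$ reduces this to zero. Sparse tensor PCA [18] is one such problem.

*Remark 1 (Stability).* A perturbation $\Delta$ of the data moves the estimator of Theorem 1(a) by at most $L\|\Delta\|$. Dimension-free Lipschitz stability is therefore compatible with recovery arbitrarily close to the information-theoretic threshold. It cannot, by itself, account for a statistical–computational gap in a Gaussian additive model.

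## III. Fundamental Limits for an Arbitrary Design

Given a prior on $\beta$, let $M(\sigma)$ and $M_A(\sigma)$ be the Bayes risks for estimating $\beta$ and $A\beta$ in (1) at noise level $\sigma$.

**Theorem 2.** Fix any $A\ne0$, any $L>1$, and $r=1-1/L$.

(a) For every estimator $D:\mathbb R^n\to\mathbb R^p$ there is a closed proper convex $\rho$ for which (2) always has a solution and
$$\mathbb E\|A(L\hat\beta_\rho-\beta)\|^2\le\mathbb E\|A(D(A\beta+w/r)-\beta)\|^2\qquad\text{for all }\beta\in\mathbb R^p .$$

(b) Let $s$ be the smallest nonzero singular value of $A$. For every prior with a finite second moment and every $\varepsilon>0$, there is a closed proper convex $\rho$ for which (2) has a unique solution and
$$\mathbb E\|L\hat\beta_\rho-\beta\|^2\le M(\sigma_w)+\frac{M_A(\sigma_w/r)-M_A(\sigma_w)}{s^2}+\varepsilon .$$

The penalty may depend on $A$, $\sigma_w$, $L$, and the estimator or prior. It does not depend on $y$ or on the realized signal.

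*Remark 2 (The model of [1]).* Let $A_{ij}$ be i.i.d. $\mathcal N(0,1/n)$, with $n/p\to\delta\ne1$, and let the coordinates of $\beta$ be uniformly bounded. Then $s$ is bounded away from zero with probability tending to one. Suppose that $p^{-1}\mathbb E M_A(\cdot)$ converges near $\sigma_w$ to a function that is right-continuous at $\sigma_w$. Part (b) shows that the limiting gap to the per-coordinate MMSE vanishes as $L\to\infty$.

The Lipschitz bound in Theorem 2 concerns the fitted values. We make no stability claim for the component of the estimate in $\ker A$.

## IV. Penalties That Do Not See the Design

### A. Technical Assumptions

**(A.1)** $n/p\to\delta\in(0,\infty)$, and $\sigma_w>0$ is fixed. The entries of $A$ are i.i.d. $\mathcal N(0,1/n)$ and independent of $w$.

**(A.2)** Constants $\sigma_w^2<\bar v<V$ and $\varepsilon>0$ are fixed. For each $p$ we are given denoisers $(D_v)_{v\in[\bar v,V]}$ on $\mathbb R^p$.

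Let $\Theta_p$ be the set of $\beta\in\mathbb R^p$ such that
$$\sigma_w^2+\frac{\|\beta\|^2}n\le V-\varepsilon,\qquad \sigma_w^2+\frac{R(D_v,\beta,\sqrt v)}n\le v-\varepsilon\quad\text{for all }v\in[\bar v,V].\tag{3}$$
For these signals, the state evolution recursion $v\mapsto\sigma_w^2+R(D_v,\beta,\sqrt v)/n$ falls from $V$ to below $\bar v$. It predicts a squared error of at most $n(\bar v-\sigma_w^2)$.

*Remark 3 (Correlated designs).* Suppose that the rows of $A$ are independent $\mathcal N(0,H^\top H/n)$ vectors, with $H$ known and invertible. Apply the results below to the signal $H\beta$ and the design $AH^{-1}$. The penalties $b\mapsto\rho(Hb)$ remain convex, and the controlled quantity becomes the excess out-of-sample prediction error.

### B. Sequential Proximal Steps

Given $f_t\in\mathcal F_L$, numbers $v_t$, and independent standard Gaussian vectors $\xi^t$, start from $x^0=0$ and $z^0=y$. With $r=1-1/L$, iterate
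$$
\begin{aligned}
\mu_t&=\max\{r^2v_t-\|z^t\|^2/n,\ \varepsilon/4\},\\
x^{t+1}&=f_t(x^t+A^\top z^t+\sqrt{\mu_t}\,\xi^t),\\
z^{t+1}&=y-Ax^{t+1}+\frac{\langle\xi^t,x^{t+1}\rangle}{n\sqrt{\mu_t}}\,z^t .
\end{aligned}\tag{4}
$$

**Theorem 3.** Assume (A.1)–(A.2). There are $L>1$, $T$ and $v_0,\dots,v_T$, depending only on $(\bar v,V,\varepsilon)$, and maps $f_t\in\mathcal F_L$ determined by these constants and the denoisers, such that
$$\sup_{\beta\in\Theta_p}\mathbb P\big(\|x^{T+1}-\beta\|^2/n>\bar v-\sigma_w^2\big)\to0 .$$

### C. Separately Computed Convex Regressions

**Definition 1.** An *$(\ell,\kappa)$-patch denoiser* is a map
$$G(x)=\sum_{i=1}^{N}M_i^\top\nabla\varphi_i(M_ix),\qquad M_i\in\mathbb R^{\ell\times p},$$
with $N\le\kappa p$ and $\sum_iM_i^\top M_i\preceq\kappa I$. Each $\nabla\varphi_i$ is $\kappa$-Lipschitz and satisfies $\|\nabla\varphi_i(0)\|\le\kappa$.

The $\varphi_i$ need not be convex, and the $M_i$ need not be sparse. Lipschitz coordinatewise shrinkage in any orthonormal basis is an example.

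**Theorem 4.** Assume (A.1)–(A.2), and let all $D_v$ be $(\ell,\kappa)$-patch denoisers with $\ell,\kappa$ fixed. There is an integer $K$, independent of $p$, with the following property. For all large $p$ there are strongly convex penalties $\rho_1,\dots,\rho_K$, not depending on $(A,y,\beta)$, such that
$$\sup_{\beta\in\Theta_p}\ \min_{\|a\|_1\le K}\ \frac1n\mathbb E\Big\|\sum_{k=1}^Ka_k\hat\beta_{\rho_k}-\beta\Big\|^2\le\bar v-\sigma_w^2 .\tag{5}$$
If the weights are instead fitted by least squares on $m>K+1$ further independent observations, the bound increases by at most $\bar vK/(m-K-1)$.

In particular, $m=o(n)$ further observations suffice to learn the weights.

**Corollary 2.** Assume (A.1). Let $\beta=(B_1,\dots,B_p)$ come from a bounded stationary ergodic process independent of $(A,w)$. Let $\mathrm{mmse}_\ell(v)$ be the per-coordinate MMSE of $(B_1,\dots,B_\ell)$ in Gaussian noise of variance $v$, and put
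$$v_*=\sup\{v>0:\ v\le\sigma_w^2+\delta^{-1}\inf_\ell\mathrm{mmse}_\ell(v)\}.$$
For every $\bar v>v_*$ there is a fixed number of convex regressions whose combination $\tilde\beta$, with weights fitted on $m\to\infty$ further observations, satisfies
$$\limsup_{p\to\infty}\frac1p\mathbb E\|\tilde\beta-\beta\|^2\le\delta(\bar v-\sigma_w^2).$$

For i.i.d. signals, $\delta(v_*-\sigma_w^2)$ is the error of Bayes AMP. For general signals, the sequential scheme is strictly more powerful than separate regressions.

**Theorem 5.** Assume (A.1), with $n=2p$ and $\sigma_w$ sufficiently small. There are $c>0$ and priors $\pi_p$ on $\{\pm1\}^p$ such that the following hold for $\beta\sim\pi_p$.

(a) For every $\gamma>0$, an iteration (4) with fixed $L$ and $T$ satisfies $\|x^{T+1}-\beta\|^2/n\le\gamma$ with probability tending to one.

(b) Fix any $K$ and $\kappa$. For each $p$, let $\rho_1,\dots,\rho_K$ be deterministic closed proper convex penalties with $\|\operatorname{Prox}_{\rho_k}(0)\|\le\kappa\sqrt p$. They may depend on $\pi_p$. With probability tending to one,
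$$\min_{\|a\|_1\le\kappa}\frac1n\Big\|\sum_{k=1}^Ka_k\hat\beta_{\rho_k}-\beta\Big\|^2\ge c .$$

## V. Proof of Main Results

### A. The Universal Trade-off

The key comparison is deterministic.

**Lemma 1.** Let $g=\nabla\psi$, where $\psi$ is convex and differentiable on $\mathbb R^d$. For $L>1$ and $r=1-1/L$, there is $f\in\mathcal F_L$ such that
$$\|f(\theta+z)-\theta\|\le\|g(\theta+z/r)-\theta\|\qquad\text{for all }\theta,z\in\mathbb R^d .$$

*Proof.* Let $\chi(x)=(r/L)\psi(x/r)$ and $f(y)=L(y-\operatorname{Prox}_\chi(y))$. Moreau's decomposition gives $f=L\operatorname{Prox}_{\chi^*}\in\mathcal F_L$. The optimality condition for $\operatorname{Prox}_\chi$ shows that $b=f(y)$ solves
$$b=g\big((y-b/L)/r\big).$$
For $y=\theta+z$, this reads
$$b=g\Big(\theta+\frac zr+\frac{\theta-b}{Lr}\Big).$$
Put $b_0=g(\theta+z/r)$. Monotonicity of $g$ gives $\langle b-b_0,\theta-b\rangle\ge0$. Hence
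$$\|b_0-\theta\|^2\ge\|b_0-b\|^2+\|b-\theta\|^2.\qquad\blacksquare$$

The posterior mean under a prior $\pi$ at noise level $\varsigma$ is the gradient of the finite convex function
$$\psi(y)=\varsigma^2\log\int\exp\Big(\frac{\langle y,x\rangle-\|x\|^2/2}{\varsigma^2}\Big)\pi(dx).$$
Applying Lemma 1 with $\varsigma=\sigma/r$, we obtain $f\in\mathcal F_L$ with
$$\int R(f,\theta,\sigma)\,\pi(d\theta)\le\inf_D\int R(D,\theta,\sigma/r)\,\pi(d\theta).\tag{6}$$

*Proof of Theorem 1(a).* Write $R_D(\theta)=R(D,\theta,\sigma/r)$. We need only consider points at which it is finite. Fix such points $\theta_1,\dots,\theta_k$ and $\eta>0$. The set
$$U=\{x\in\mathbb R^k:\ \text{some }f\in\mathcal F_L\text{ has }R(f,\theta_j,\sigma)<x_j\text{ for all }j\}$$
is open, convex and upward closed.

Suppose that $U$ does not contain $(R_D(\theta_j)+\eta)_j$. A separating hyperplane then gives a probability vector $\pi$ with
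$$\sum_j\pi_jR(f,\theta_j,\sigma)\ge\sum_j\pi_jR_D(\theta_j)+\eta\qquad\text{for all }f\in\mathcal F_L .$$
This contradicts (6). Therefore the sets
$$C_{\theta,\eta}=\{f\in\mathcal F_L:R(f,\theta,\sigma)\le R_D(\theta)+\eta\}$$
have the finite intersection property.

By Fatou's lemma, these sets are closed under locally uniform convergence. They are compact by Arzelà–Ascoli, because $\|f(\theta)-\theta\|\le R(f,\theta,\sigma)^{1/2}+L\sigma\sqrt d$. Any element of their intersection proves the claim. $\blacksquare$

*Proof of Theorem 1(b).* Let $r'=1-t/L$. Define $D(y)$ as the fixed point of the $t$-contraction $b\mapsto f(r'y+(1-r')b)$. If $y=\theta+z/r'$ and $b=D(y)$, then
$$b=f\big(\theta+z+(t/L)(b-\theta)\big).$$
Thus $\|b-\theta\|\le\|f(\theta+z)-\theta\|+t\|b-\theta\|$. Rearrange, square, and take expectations. $\blacksquare$

*Proof of Corollary 1.* Part (a) follows from Theorem 1, letting $t\uparrow1$ and using the monotonicity of the MMSE in $\sigma$.

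For (b), put $x=\sigma/\sigma_c$ and take $L'>1/(1-x)$. By (a), some $f'\in\mathcal F_{L'}$ has Bayes risk $o(V_k)$. Let $\alpha=\min\{1,L/L'\}$. The map $\alpha f'+(1-\alpha)\mathbb E\theta$ belongs to $\mathcal F_L$, and its normalized risk tends to $(1-\alpha)^2$. Letting $L'\downarrow1/(1-x)$ gives the upper bound.

For the lower bound, we may assume $L(1-x)<1$. Take $L(1-x)<t<\min\{1,L\}$, so that $\sigma/(1-t/L)>\sigma_c$. By Theorem 1(b), the normalized risk of every $L$-Lipschitz map is at least $(1-t)^2-o(1)$. Let $t\downarrow L(1-x)$. $\blacksquare$

### B. Arbitrary Designs

*Proof of Theorem 2.* Let $\mathcal V=\operatorname{range}(A)$, and let $y_{\mathcal V}$ be the projection of $y$ onto it. The other component of $y$ is independent noise. Hence $AD$ is a randomized denoiser on $\mathcal V$. Let $\rho_0$ be the penalty on $\mathcal V$ supplied by Theorem 1(a), and set $\rho(b)=\rho_0(Ab)$. The solutions of (2) are the vectors with $Ab=\operatorname{Prox}_{\rho_0}(y_{\mathcal V})$. This proves (a).

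For (b), apply (6) to the law of $A\beta$. By orthogonality of conditional expectation, the resulting $f$ satisfies
$$\mathbb E\|f(y_{\mathcal V})-\mathbb E[A\beta\mid y]\|^2\le M_A(\sigma_w/r)-M_A(\sigma_w).\tag{7}$$
For small $\gamma>0$, let $\Phi=(1-2\gamma)f/L+\gamma\,\mathrm{id}$. This map is strongly monotone and belongs to $\mathcal F_{1-\gamma}$. It is therefore a homeomorphism of $\mathcal V$, and $\Phi=\operatorname{Prox}_{\rho_\gamma}$ for a $\gamma$-strongly convex $\rho_\gamma$.

Let $\Pi$ be the projection onto $\ker A$. Since $\Phi$ is invertible, $\mathbb E[\Pi\beta\mid y]$ is a function of $\Phi(y_{\mathcal V})$. Choose a smooth, compactly supported $h:\mathcal V\to\ker A$ with
$$\mathbb E\|Lh(\Phi(y_{\mathcal V}))-\mathbb E[\Pi\beta\mid y]\|^2\le\varepsilon/2 .\tag{8}$$
Define
$$\rho(b)=\rho_\gamma(Ab)+\eta\|\Pi b-h(Ab)\|^2\quad\text{if }\|\Pi b\|\le\sup\|h\|,$$
and $\rho(b)=+\infty$ otherwise.

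In the coordinates $(\theta,z)=(Ab,\Pi b)$, the second derivative of $\frac\gamma2\|\theta\|^2+\eta\|z-h(\theta)\|^2$ in the direction $(\dot\theta,\dot z)$ is
$$\gamma\|\dot\theta\|^2+2\eta\|\dot z-\nabla h(\theta)\dot\theta\|^2-2\eta\langle z-h(\theta),\nabla^2h(\theta)[\dot\theta,\dot\theta]\rangle .$$
For small $\eta>0$ this is nonnegative on the domain, so $\rho$ is convex.

The unique solution of (2) has $Ab=\Phi(y_{\mathcal V})$ and $\Pi b=h(Ab)$. Apply the inequality $\|x\|^2\le s^{-2}\|Ax\|^2+\|\Pi x\|^2$ to $x=L\hat\beta_\rho-\mathbb E[\beta\mid y]$. Since $L\Phi(y_{\mathcal V})\to f(y_{\mathcal V})$ in $L^2$ as $\gamma\to0$, (7) and (8) give the claim. $\blacksquare$

### C. State Evolution

Fix deterministic signals with $\|\beta\|=O(\sqrt n)$. Call a sequence of maps $F$ *regular* if its Lipschitz constants are bounded and $\|F(0)\|=O(\sqrt n)$. For regular $F,F'$, define
$$\Gamma_{FF'}(s,t,q)=\lim\frac1n\mathbb E\langle F(\beta+Z)-\beta,\ F'(\beta+Z')-\beta\rangle,$$
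$$b_F(s)=\lim\frac1n\mathbb E\operatorname{div}F(\beta+Z).$$
Here $(Z_i,Z_i')$ are i.i.d. centered Gaussian pairs with variances $s,t>0$ and covariance $q$. By equicontinuity and Stein's formula, these limits exist locally uniformly along a subsequence. We pass to subsequences whenever needed.

Gaussian integration by parts gives, before taking limits,
$$\partial_q\,\mathbb E\langle F(\beta+Z),F'(\beta+Z')\rangle=\mathbb E\langle\nabla F(\beta+Z),\nabla F'(\beta+Z')\rangle.\tag{9}$$

We use the following form of [11, Theorem 1 and Corollary 2].

**Fact 1.** Assume (A.1). Let $F_{-1},F_0,F_1,\dots$ be regular, with $F_{-1}\equiv x^0$ constant, and suppose that the limits above exist. For $s,t\ge0$, define recursively
$$Q_{st}=\sigma_w^2+\Gamma_{F_{s-1}F_{t-1}}(Q_{s-1,s-1},Q_{t-1,t-1},Q_{s-1,t-1}).$$
Entries with index $-1$ are irrelevant, because $F_{-1}$ is constant. Starting from $z^0=y-Ax^0$, let
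$$x^{t+1}=F_t(x^t+A^\top z^t),\qquad z^{t+1}=y-Ax^{t+1}+b_{F_t}(Q_{tt})z^t .$$
Then, in probability,
$$\langle z^s,z^t\rangle/n\to Q_{st},\qquad\langle x^s-\beta,x^t-\beta\rangle/n\to Q_{st}-\sigma_w^2 .$$
Also $\langle a,\,x^{t+1}-S_{Q_{tt}}F_t(\beta)\rangle/n\to0$ for deterministic $a$ with $\|a\|=O(\sqrt n)$.

The statement in [11] assumes nonzero limiting errors. The degenerate case follows by adding a small independent Gaussian vector to each $x^t$ and letting its variance tend to zero.

*Proof of Theorem 3.* Choose $L$ with $(1-r^2)V\le\varepsilon/4$. Choose $V=v_0>\dots>v_T=\bar v$ with steps of at most $\varepsilon/2$. Theorem 1(a) gives $f_t\in\mathcal F_L$ with
$$R(f_t,\beta,r\sqrt{v_t})\le R(D_{v_t},\beta,\sqrt{v_t})\qquad\text{for all }\beta .$$
Take any sequence $\beta\in\Theta_p$. By (3), the $f_t$ are regular.

Condition on the $\xi^t$, and apply Fact 1 with
$$F_t(x)=f_t(x+\sqrt{\bar\mu_t}\,\xi^t),\qquad\bar\mu_t=r^2v_t-Q_{tt}.$$
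By Gaussian concentration, the conditional limits equal the limits averaged over the $\xi^t$.

These maps are well defined. Indeed, $Q_{00}\le V-\varepsilon$, and inductively
$$Q_{t+1,t+1}\le v_t-\varepsilon\le r^2v_{t+1}-\varepsilon/4,$$
where the last inequality applies for $t<T$. Hence $\bar\mu_t\ge\varepsilon/4$ throughout, and the final limiting error is at most $\bar v-\sigma_w^2-\varepsilon$.

Along this reference iteration, $\|z^t\|^2/n\to Q_{tt}$. The last assertion of Fact 1 and Stein's formula give
$$\frac{\langle\xi^t,x^{t+1}\rangle}{n\sqrt{\bar\mu_t}}\to b_{F_t}(Q_{tt}).$$
Since $\|A\|=O_{\mathbb P}(1)$ and the maps are uniformly Lipschitz, induction shows that (4) differs from the reference iteration by $o_{\mathbb P}(\sqrt n)$. $\blacksquare$

The next lemma gives the overlap of two convex regressions.

**Lemma 2.** For $j=1,2$, let $F_j=\operatorname{Prox}_{\tau_j\rho_j}$ be regular, where $\tau_j>0$ is fixed. Suppose that, with probability tending to one, both objectives (2) are strongly convex with a fixed modulus. Suppose also that
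$$v_j=\sigma_w^2+\Gamma_{F_jF_j}(v_j,v_j,v_j),\qquad\tau_j\big(1-b_{F_j}(v_j)\big)=1 .\tag{10}$$
Then $q=\sigma_w^2+\Gamma_{F_1F_2}(v_1,v_2,q)$ has a unique solution with $|q|\le\sqrt{v_1v_2}$, and
$$\langle\hat\beta_{\rho_1}-\beta,\hat\beta_{\rho_2}-\beta\rangle/n\to q-\sigma_w^2\quad\text{in probability}.$$

*Proof.* Write $b_j=b_{F_j}(v_j)<1$. Since $0\preceq\nabla F_j\preceq I$, we have $\|\nabla F_j\|^2\le\operatorname{div}F_j$. By (9), the map defining $q$ has Lipschitz constant at most $\sqrt{b_1b_2}<1$. By Cauchy–Schwarz, it preserves the stated interval.

For the analysis, choose a deterministic $x^0$ with $\sigma_w^2+\|x^0-\beta\|^2/n=v_1$, and iterate $F_1$ as in Fact 1. Then $Q_{tt}=v_1$. The contraction property for the pair $(F_1,F_1)$ gives $Q_{t,t+1}\to v_1$. Thus the limits of $\|x^{t+1}-x^t\|^2/n$ and $\|z^{t+1}-z^t\|^2/n$ vanish as $t\to\infty$.

By the proximal optimality condition and (10), the vector
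$$(x^t-x^{t+1})/\tau_1+A^\top(z^t-z^{t+1})$$
is a subgradient of the first objective at $x^{t+1}$. Strong convexity shows that $\|x^T-\hat\beta_{\rho_1}\|/\sqrt n\to0$ in probability, as $p\to\infty$ and then $T\to\infty$.

After step $T$, insert a constant map that restarts the iteration at variance $v_2$. Its divergence is zero. Then iterate $F_2$ for $T$ steps, which approximates $\hat\beta_{\rho_2}$ in the same way. The cross covariances $Q_{t,T+1+t}$ follow the contraction for $(F_1,F_2)$. Hence $Q_{T,2T+1}\to q$. $\blacksquare$

### D. Separately Computed Regressions

We prove Theorem 4 by building an analytic curve of state evolution fixed points. One end of the curve consists of convex regressions, and the other end has the desired error. The following lemma lets us pass from one end to the other by linear combination.

**Lemma 3.** Let $k$ be a positive semidefinite kernel that is real analytic on $I\times I$, where $I$ is a compact interval. For every nondegenerate subinterval $I_0$ and every $u_*\in I$,
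$$\inf\Big\{\sum_{i,j}a_ia_jk(u_i,u_j):\ u_i\in I_0,\ \sum_ia_i=1\Big\}\le k(u_*,u_*),$$
where the infimum is over finite families.

*Proof.* Write $k(u,u')=\langle e_u,e_{u'}\rangle$ in a Hilbert space spanned by the $e_u$. Let $h$ be in their finite span. Applying Cauchy–Schwarz to finite differences gives
$$\Big|\frac{d^m}{du^m}\langle h,e_u\rangle\Big|\le\|h\|\,\big(\partial_1^m\partial_2^mk(u,u)\big)^{1/2}\le\|h\|\,C^{m+1}m! .$$
By density, $u\mapsto\langle h,e_u\rangle$ is analytic for every $h$. If it is constant on $I_0$, it is therefore constant on $I$. It follows that $e_{u_*}$ lies in the closed affine hull of $\{e_u:u\in I_0\}$. $\blacksquare$

*1) A finite list of smooth denoisers.* A patch denoiser is regular, with Lipschitz constant at most $\kappa^2$. Convolving each $\varphi_i$ with $\mathcal N(0,h^2I_\ell)$ changes the denoiser by at most $\kappa^2h\sqrt{\ell p}$ in supremum norm.

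Take a sufficiently fine fixed grid of values of $v$, and a sufficiently small fixed $h$. We obtain smoothed denoisers $G_1,\dots,G_J$ such that, for large $p$,
$$\sigma_w^2+\min_jR(G_j,\beta,\sqrt u)/n\le u-\varepsilon/2\qquad(\beta\in\Theta_p,\ u\in[\bar v,V]).\tag{11}$$
Add $G_0=\mathrm{id}$ to the list.

By Gaussian integration by parts, every partial derivative of order $m\ge1$ of a smoothed $\nabla\varphi_i$ is bounded by $\kappa h^{1-m}\sqrt{(m-1)!}$. We also have $\|M_i\|_{\rm op}^2\le\kappa$ and $\|\sum_iM_i^\top T_i\|^2\le\kappa\sum_i\|T_i\|^2$. The chain rule therefore gives, for every $G$ in the list,
$$\sup_x\|\nabla^k\Delta^jG(x)\|\le C^{k+2j}\sqrt{(k+2j)!}\,\sqrt n\qquad(k+j\ge1),\tag{12}$$
with $C$ independent of $p$.

*2) The penalties.* For $c\in\mathbb R^{J+1}$, write $G_c=\sum_jc_jG_j$. Fix a small $\alpha>0$, and let $\mathcal C$ be a neighborhood of $c^\circ=(\alpha,0,\dots,0)$ on which
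$$\tfrac\alpha2I\preceq\nabla G_c\preceq2\alpha I .$$
For $(c,\mu,\tau)\in\mathcal C\times[0,V]\times[1,2]$, define $\rho$ by
$$\operatorname{Prox}_{\tau\rho}=F=S_\mu G_c.$$
If $\alpha\le1/4$, this penalty is $\frac12$-strongly convex. Let $\rho_1,\rho_2,\dots$ enumerate the penalties with rational parameters.

The solution of (2) is the fixed point of
$$b\mapsto F\big(b+\tau A^\top(y-Ab)\big).$$
For small $\alpha$, this is a $\frac12$-contraction on the event $\|A\|\le2+\delta^{-1/2}$. Consequently, with probability tending to one, changing the parameters moves the solution by at most
$$C\sqrt n\,\big(\|c-c'\|+|\sqrt\mu-\sqrt{\mu'}|+|\tau-\tau'|\big).\tag{13}$$
Strong convexity also gives $\|\hat\beta_\rho\|\le C(\|A^\top y\|+(1+\|A\|^2)\sqrt n)$. Thus normalized squared errors are uniformly integrable.

Suppose that (5) fails for every $K$. Then there are $p_K\to\infty$ and $\beta_K\in\Theta_{p_K}$ that violate it for $\rho_1,\dots,\rho_K$. To reach a contradiction, it suffices to find a subsequence and one fixed finite combination whose limiting error is strictly below $\bar v-\sigma_w^2$. By (13), its parameters need not be rational.

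*3) Analyticity of the limiting covariance.* Let $G,G'$ be maps in the list, or the zero map, and put $\bar G=G-\beta$. Before taking limits,
$$\partial_s^i\partial_t^j\partial_q^k\,\Gamma_{GG'}=\frac{2^{-i-j}}n\,\mathbb E\langle\nabla^k\Delta^i\bar G(\beta+Z),\ \nabla^k\Delta^j\bar G'(\beta+Z')\rangle .$$
By (12), this is locally bounded by $C^{m+1}m!$, where $m=i+j+k$. Along a subsequence, the kernels and all their derivatives converge on $\{s,t>0,\ q^2<st\}$. The limits are real analytic there and continuous up to $q^2=st$.

For $u\in[\bar v,V]$, let
$$C_u=\{c:\ \sigma_w^2+\Gamma_{G_cG_c}(u,u,u)<u\}.$$
This set is convex, and it is nonempty by (11). The set $\{(u,c):c\in C_u\}$ is relatively open. For small $\alpha$, the first condition in (3) gives $c^\circ\in C_V$.

A partition of unity gives a continuous selection $c(u)\in C_u$ with $c(V)=c^\circ$. Uniform approximation then gives a polynomial selection with $c(V)\in\mathcal C$. Fix such a selection, and define
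$$\Psi(u,u',q)=\sigma_w^2+\Gamma_{G_{c(u)}G_{c(u')}}(u,u',q).$$

*4) A curve of stable fixed points.* Let $h_u(q)=\Psi(u,u,q)$ for $q\in[0,u]$. By the Hermite expansion, $h_u$ is a limit of power series with nonnegative coefficients. It is therefore non-decreasing and convex. Also $h_u(0)>0$ and $h_u(u)<u$. Hence it has a unique fixed point $v(u)\in(0,u)$, and
$$h_u'(v(u))\le\frac{h_u(u)-v(u)}{u-v(u)}<1 .\tag{14}$$
Uniqueness implies that $v(u)$ is continuous.

Let $F_u=S_{u-v(u)}G_{c(u)}$. Integrating out independent parts of the two noises gives
$$\Psi(u,u',q)=\sigma_w^2+\Gamma_{F_uF_{u'}}(v(u),v(u'),q),\qquad|q|\le\sqrt{v(u)v(u')}.\tag{15}$$
By Cauchy–Schwarz, $\Psi(u,u',\cdot)$ preserves this interval. By (9) and (14), it satisfies
$$|\partial_q\Psi(u,u',q)|\le\sqrt{h_u'(v(u))\,h_{u'}'(v(u'))}<1$$
there. Let $Q(u,u')$ be its unique fixed point in the interval. Then $Q(u,u)=v(u)$.

Uniqueness makes $Q$ continuous. Since $Q(u,u')^2<uu'$, the analytic implicit function theorem makes it real analytic.

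The kernel $Q-\sigma_w^2$ is positive semidefinite. To see this, take distinct $u_1,\dots,u_m$ and iterate (15) entrywise, starting from $\operatorname{diag}(v(u_i))$. Every subsequent matrix has the same diagonal, and equals $\sigma_w^2\mathbf 1\mathbf 1^\top$ plus a limit of Gram matrices. The iterates converge to $(Q(u_i,u_j))_{ij}$.

*5) Continuation.* Choose an interval $I_0$ near $V$ on which $c(u)\in\mathcal C$. For $u\in I_0$ and small $\alpha$,
$$b_{F_u}(v(u))\le2\alpha/\delta\le1/2.$$
Set $\tau(u)=(1-b_{F_u}(v(u)))^{-1}\in[1,2]$. Let $\hat\beta_u$ be the convex regression with parameters $(c(u),u-v(u),\tau(u))$. These parameters satisfy (10). By Lemma 2, for $u_i\in I_0$ and $\sum_ia_i=1$,
$$\frac1n\Big\|\sum_ia_i\hat\beta_{u_i}-\beta\Big\|^2\to\sum_{i,j}a_ia_j\big(Q(u_i,u_j)-\sigma_w^2\big).$$
Apply Lemma 3 with $u_*=\bar v$. Since $Q(\bar v,\bar v)=v(\bar v)<\bar v$, some finite combination has limiting error strictly below $\bar v-\sigma_w^2$. This proves (5).

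Finally, condition on $(A,y)$. Let $nE$ be the squared distance from $\beta$ to the span of the $K$ fits, and let $K'\le K$ be the dimension of that span. Fitting the weights is ordinary least squares with a Gaussian design and residual variance $\sigma_w^2+E$. Its expected normalized error is
$$E+(\sigma_w^2+E)\frac{K'}{m-K'-1}.\tag{16}$$
Taking expectations completes the proof of Theorem 4. $\blacksquare$

*Proof of Corollary 2.* Choose $V>\max\{\bar v,\ \sigma_w^2+\|B_1\|_\infty^2/\delta\}$. For each $v\in[\bar v,V]$, some $\ell$ satisfies $\sigma_w^2+\mathrm{mmse}_\ell(v)/\delta<v$. The corresponding block posterior mean $g$ is a Lipschitz gradient, because the process is bounded.

Let $M_i$ select the cyclic window of length $\ell$ starting at $i$. Then
$$G(x)=\ell^{-1}\sum_iM_i^\top g(M_ix)$$
is a patch denoiser. By Jensen's inequality and the ergodic theorem,
$$\limsup_p R(G,\beta,\sqrt v)/p\le\mathrm{mmse}_\ell(v)\quad\text{almost surely}.$$

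The same $G$ retains a positive margin in a neighborhood of $v$. Finitely many such neighborhoods cover $[\bar v,V]$. Thus, for fixed $\ell,\kappa,\varepsilon$, we have $\beta\in\Theta_p$ with probability tending to one. Apply Theorem 4 on this event. On its complement, use (16) and $E\le\|\beta\|^2/n$. $\blacksquare$

### E. The Separation

We now prove Theorem 5. The prior will be uniform on a code that can be decoded at a noise level reached by (4). At the noise levels reached by convex regression, the code looks like a product prior.

Let $B$ be uniform on $\{\pm1\}^p$. Write $\mathsf I(v)$ and $\mathrm{mmse}(v)$ for the mutual information and MMSE of one uniform sign in Gaussian noise of variance $v$. The function $\mathsf I$ is strictly decreasing. Also $\mathrm{mmse}(v)\le v$, and $\mathrm{mmse}(v)=o(v)$ as $v\to0$.

*1) The prior.* Put $v_-=1.1\sigma_w^2$ and $v_+=1.2\sigma_w^2$. Choose $\mathsf I(v_+)<\mathsf R<\mathsf I(v_-)$, and draw $\lceil e^{p\mathsf R}\rceil$ independent copies of $B$. Let $\beta$ be a uniformly chosen codeword. We use two classical results.

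- By random coding [19], since $\mathsf R<\mathsf I(v_-)$, the expected error probability of decoding $\beta$ from $\beta+\sqrt{v_-}Z$ tends to zero.
- By soft covering [20], since $\mathsf R>\mathsf I(v_+)$, the expected total variation distance between the laws of $\beta+\sqrt{v_+}Z$ and $B+\sqrt{v_+}Z$ tends to zero.

Fix codebooks for which both quantities tend to zero, and let $\pi_p$ be the law of $\beta$.

*2) Proof of (a).* For $v>v_-$, take $D_v(x)=\tanh(x/v)$ coordinatewise. Its risk at every sign vector is $p\,\mathrm{mmse}(v)$. For small $\sigma_w$,
$$v-\sigma_w^2-\mathrm{mmse}(v)/2\ge0.05\sigma_w^2\qquad(v\ge v_-).$$
For $v\le v_-$, let $D_v$ add noise of variance $v_--v$ and then decode. Its risk is $o(p)$ for all but a vanishing fraction of the codewords.

Thus, for every $\bar v\in(\sigma_w^2,v_-)$ and suitable $V,\varepsilon$, we have $\pi_p(\Theta_p)\to1$. Apply Theorem 3.

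*3) Convex regressions under the product prior.* For (b), add to the list the indicator $\rho_0$ of $\{0\}$, whose fit is zero. It suffices to prove the claim along a further subsequence of any given subsequence.

Fix one penalty $\rho$, and let $F=\operatorname{Prox}_{\tau\rho}$ with $\tau\in[1,2]$. The resolvent inequality
$$\|\operatorname{Prox}_{\tau\rho}(x)-\operatorname{Prox}_{\tau'\rho}(x)\|\le|1-\tau'/\tau|\,\|x-\operatorname{Prox}_{\tau\rho}(x)\|$$
gives regularity and equicontinuity in $\tau$.

Let $e(v,\tau)$ and $b(v,\tau)$ be subsequential limits of $R(F,B,\sqrt v)/n$ and $\mathbb E\operatorname{div}F(B+\sqrt vZ)/n$, both averaged over $B$. They are continuous, with
$$0\le b\le1/2,\qquad e\le(C+\sqrt{v/2})^2.$$
By Brouwer's theorem, there is a solution of
$$v=\sigma_w^2+e(v,\tau),\qquad\tau=(1-b(v,\tau))^{-1}.\tag{17}$$

We claim that $v>v_+$. With all other inputs fixed, each coordinate of $F$ is a 1-Lipschitz function of its own input. Compare its values at $1+sZ_1$ and $-1-sZ_1$, where $s=\sqrt v$. Its risk is then at least
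$$\mathbb E(1-|1+sZ_1|)_+^2=(1/2+o(1))s^2\qquad(s\to0).$$
Hence $e(v,\tau)\ge v/5$ for all sufficiently small $v$, uniformly in $\rho$. For small $\sigma_w$, (17) therefore forces $v\ge1.25\sigma_w^2$.

*4) Transfer to the code.* Let $F,F'$ be regular, let $s,t>v_+$, and let $q\in[v_+,\min\{s,t\}]$. Write the two inputs as $X+Z_1$ and $X+Z_1'$, where $X=\beta+\sqrt{v_+}Z_0$ and $(Z_1,Z_1')$ is independent of $X$. Consider
$$\tfrac1n\langle F(X+Z_1),F'(X+Z_1')\rangle,\qquad\tfrac1n\langle F(X+Z_1),X\rangle,\qquad\tfrac1n\langle F(X+Z_1),Z_1\rangle.\tag{18}$$

Under the product prior, these quantities concentrate around their means. This follows by polarization from concentration of Lipschitz functions in Gaussian space and on the Hamming cube. By soft covering, they concentrate around the same values under $\pi_p$. Conditional on $\beta$, they also concentrate around their conditional means. Hence, for all but a vanishing fraction of the codewords, those conditional means are within $o(1)$ of the product-prior means.

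By Stein's formula, the conditional means of the last two quantities in (18) are
$$\frac{\mathbb E\langle F,\beta\rangle+v_+\mathbb E\operatorname{div}F}{n}\qquad\text{and}\qquad\frac{(s-v_+)\,\mathbb E\operatorname{div}F}{n}.$$
It follows that, for these codewords, $b_F(s)$ and $\Gamma_{FF'}(s,t,q)$ agree with their product-prior limits. A diagonal argument gives this simultaneously for a countable dense set of the stated values of $q$.

By the Hermite expansion, each kernel is, before the limit, a power series in $q/\sqrt{st}$ whose coefficients have uniformly bounded $\ell_1$ norm. Vitali's theorem extends the agreement to all $|q|<\sqrt{st}$, and continuity extends it to the endpoints. The same conclusion holds for all but a vanishing fraction of the vectors in the cube.

*5) Proof of (b).* Since $n=2p$, the least squares term is uniformly strongly convex with probability tending to one. Apply Lemma 2 to the solutions of (17), along any sequence of the typical signals from the previous step. The Gram matrix of
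$$(\hat\beta_{\rho_k}-\beta)/\sqrt n,\qquad k=0,\dots,K,$$
converges in probability to the same deterministic matrix $\Lambda$ under both priors.

Under the product prior, every estimator has expected squared error at least $p(\mathrm{mmse}(\sigma_w^2)-o(1))$. This follows by revealing all other coordinates when estimating each one. Apply it to a fixed combination of the fits, clipped to $[-1,1]^p$. Clipping cannot increase the error, so
$$a^\top\Lambda a\ge\mathrm{mmse}(\sigma_w^2)/2\qquad\text{whenever }\sum_{k=0}^Ka_k=1.$$
Since $\hat\beta_{\rho_0}=0$, these affine combinations include all linear combinations of the original fits. Convergence of the quadratic form is uniform over bounded weights. This proves (b) with $c=\mathrm{mmse}(\sigma_w^2)/4$. $\blacksquare$

## VI. Concluding Remarks

The realizable set of Hu and Lu singles out a unit bound on the slope of the denoiser. In Gaussian denoising, raising that bound to $L$ leaves a loss of exactly the factor $1-1/L$ in the recovery threshold, whatever the prior and the dimension. Requiring the estimator to come from a convex penalty causes no further loss in this threshold.

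Three questions remain open.

1. The penalties in Theorems 1–3 are constructed from posterior means and can be expensive to evaluate. It is not clear when an efficient denoiser has an efficient convex counterpart.
2. The proof of Theorem 4 gives no explicit bound on the number of fits or on the size of the weights.
3. Theorems 4 and 5 do not characterize the signals for which separate convex regressions are as powerful as sequential proximal steps.
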